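# A Sharp Sample-Size Threshold for Exponentially Fast EM in Overspecified Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assylbekov, Legg and Pak showed that population EM converges exponentially fast when a mixture with unequal weights, whose means are tied to a regular simplex, is fitted to a single Gaussian. We determine how many observations the sample algorithm needs to inherit a dimension-free exponential rate. Let $\lambda$ be the curvature of the population loss at its minimum. Perturbation arguments require $n\gtrsim d/\lambda^2$. For three components and small $\lambda$, the true threshold is $n=(1+o(1))\,d/\lambda$. Above it, EM reaches the maximum likelihood estimator to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations. Below it, an explicit warm start needs polynomially many iterations in $1/\epsilon$. For two components the threshold is $(32/(3\lambda))^{2/3}d$. The lower bound holds for every $k\ge3$, at $\frac{2(k-2)}{k-1}\,d/\lambda$.

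## 1 Introduction and Main Results

Let $Z_1,\dots,Z_n$ be independent draws from $\mathcal N(0,I_d)$. We fit the mixture

$$
\sum_{j=1}^k\pi_j\,\mathcal N(R_j\theta,I),\qquad\theta\in\mathbb R^d,
$$

with fixed positive weights. The matrices $R_j$ are orthogonal, and for every $\theta\ne0$ the points $R_j\theta$ are the vertices of a regular $(k-1)$-simplex centered at the origin. Assylbekov, Legg and Pak [1] study the *cyclic* case $R_j=R^{j-1}$. The Hessian of the population negative log-likelihood at $0$ is $\lambda I$, where

$$
\lambda=\frac{k\sum_j\pi_j^2-1}{k-1}.
$$

Their Fourier condition on the weights amounts to $\lambda>0$. Under it they prove a local Polyak–Łojasiewicz (PL) inequality and deduce that population EM converges exponentially fast.

Write $L_n$ for the averaged negative log-likelihood of the sample, $\hat\theta$ for its minimizer (the MLE), and $\theta_t$ for the sample EM iterates. The sample version of their first theorem would read

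$$
L_n(\theta_t)-L_n(\hat\theta)\le\kappa^t\bigl(L_n(\theta_0)-L_n(\hat\theta)\bigr)\quad\text{for all }t, \tag{1}
$$

with $\kappa<1$ independent of the dimension.

The finite-sample analysis in [1] follows [2] and treats sample EM as a perturbation of population EM. The contraction margin $\lambda$ must then exceed a relative error of order $\sqrt{d/n}$, which requires $n\gtrsim d/\lambda^2$. Convexity at the origin is indeed lost on this scale: for $k=2$, the Hessian there is $I-(1-\lambda)\frac1n\sum_iZ_iZ_i^\top$. We therefore ask:

> *How small can the sample be before EM loses its dimension-free exponential rate?*

We let $n,d\to\infty$ with $d/n\to\alpha>0$ and keep the weights fixed. Define

$$
\lambda_2(\alpha)=\frac{32}{3}\,\alpha^{3/2},\qquad
\lambda_k(\alpha)=\frac{2(k-2)}{k-1}\,\alpha\quad(k\ge3).
$$

**Theorem 1 (Lower bound).** *Fix $k\ge2$, $\gamma>0$ and $\nu\in(0,1)$. There is $a>0$ such that the following hold whenever $\alpha,\lambda\in(0,a]$ and $\lambda\le(1-\nu)\lambda_k(\alpha)$.*

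*(i) For every sufficiently small fixed $\epsilon>0$, with probability tending to one there is $\theta_0$ with $\|\theta_0\|\le\gamma$ such that*

$$
\|\theta_t-\hat\theta\|>\epsilon\quad\text{for all }t\le c\,\epsilon^{-1/50}.
$$

*One can take $\theta_0$ to be the MLE computed without the first $\lceil\epsilon^2n\rceil$ observations.*

*(ii) For every fixed $\kappa<1$, the probability that (1) holds for all $\|\theta_0\|\le\gamma$ tends to zero.*

Cyclic configurations exist only for $k=2,3$ (Lemma 1). For all of them, Theorem 1 is sharp, including the constant.

**Theorem 2 (Matching upper bound).** *Fix $\nu\in(0,1)$. There is $a>0$ such that the following holds in the cyclic case whenever $\alpha,\lambda\in(0,a]$ and $\lambda\ge(1+\nu)\lambda_k(\alpha)$. There are $\mu>0$, $K<\infty$ and $\kappa<1$, independent of $n$ and $d$, such that for large $n$, with probability at least $1-e^{-\mu n}$, every $\theta_0\in\mathbb R^d$ satisfies (1) and*

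$$
\|\theta_t-\hat\theta\|\le K\kappa^{t/2}\|\theta_0-\hat\theta\|.
$$

The results have three consequences.

- For the triangle, the requirement $n\gtrsim d/\lambda^2$ can be lowered to $n\approx d/\lambda$, and no further.
- Down to this threshold, the sample likelihood satisfies a global PL inequality.
- The segment has a different exponent from every larger simplex, because its third moment vanishes.

Both theorems concern optimization error, not the statistical error of the fitted density. The lower bound is a worst case over a ball of starting points whose radius is fixed before the weights. We do not prove that the particular start $\theta_0=0$ is slow, or that Theorem 1 is sharp for $k\ge4$. The exponent $1/50$ is not optimized.

**Notation.** Put $m=k-1$. We write $|\cdot|$ for the norm on $\mathbb R^m$, $\|\cdot\|$ for other Euclidean norms and the operator norm, and $\|\cdot\|_F$, $\|\cdot\|_1$ for the Frobenius and trace norms. Positive constants $c,C$ depend only on $k$. Constants in $O(\cdot)$ may also depend on $\alpha$, $\gamma$ and the weights. The symbol $o(1)$ refers to $n\to\infty$. Shrinking $\gamma$ strengthens Theorem 1, so in both proofs we choose first $\gamma$ and then $a$ small. The symbol $o_*(1)$ denotes a quantity that these choices make uniformly as small as desired.

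### Related Work

Statistical rates for EM with two tied components were obtained by Dwivedi et al. [3], Wu and Zhou [4], and Weinberger and Bresler [5]. The last paper analyzes the unbalanced iteration when $n\gtrsim d\log n/\lambda^2$, in our notation, and measures the time needed to reach statistical accuracy. Wu and Zhou prove convergence to the MLE for balanced weights under a separation condition, which excludes our data. For untied means, gradient methods are analyzed in [6–8]. Barkai and Sompolinsky [9] studied mixture likelihoods with $n$ proportional to $d$ by methods from physics.

Our threshold is an instance of the de Almeida–Thouless, or replicon, condition [10], and equations (5) below are the usual replica-symmetric equations. Kac–Rice methods for empirical risks were developed in [11, 12]. The closest result is due to Montanari and Saeed [13]. For single-index losses and large $n/d$, they show that all local minima share the same asymptotic description, and they conjecture the exact threshold. Vilucchio et al. [14] characterize global minimizers under a replicon condition. Our model is single-index only for $k=2$. For $k\ge3$, each observation enters through several projections tied to one parameter. We know of no earlier result that locates this threshold for EM or proves an iteration lower bound beyond it.

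We borrow several ideas. The lower bound uses a block version of the leave-one-out method [15]. Controlling all approximate critical points follows Huang and Sellke [16]. We also use expected characteristic polynomials as in [17], and the norm bounds of [18].

## 2 The Simplex Configuration

Let $e_1,\dots,e_k\in\mathbb R^m$ be the unit vertices of a centered regular simplex. Since $\sum_jR_j=0$, there is a linear map $U$ with $U(e_j)=R_j$. The simplex condition says that $\|U(u)\theta\|=|u|\,\|\theta\|$. By the Hurwitz–Radon theorem [19], such maps exist for every $k$, for example whenever $2^k$ divides $d$.

Define $B_i\in\mathbb R^{m\times d}$ by $B_i^\top u=U(u)^\top Z_i$. Let $\mathbf B$ be the $mn\times d$ matrix obtained by stacking the blocks $B_i/\sqrt n$. For fixed unit vectors $\zeta$ and $u$,

$$
\mathbf B\zeta\sim\mathcal N(0,I_{mn}/n),\qquad\mathbf B^\top u\sim\mathcal N(0,I_d/n). \tag{2}
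$$

**Lemma 1.** *In the cyclic case $k\le3$. Take $\mathbb K=\mathbb R$ for $k=2$ and $\mathbb K=\mathbb C$ for $k=3$. Then $\mathbb R^d$ can be identified with $\mathbb K^{d/m}$ so that $B_i\theta=Z_i^*\theta$.*

*Proof.* The identity $\theta^\top R\theta=-\|\theta\|^2/m$ gives $R+R^{-1}=-\frac2mI$. Every orbit therefore lies in $\operatorname{span}\{\theta,R\theta\}$, so $m\le2$. If $m=1$, then $R=-I$. If $m=2$, then $R=-\frac12I+\frac{\sqrt3}2J$ with $J^\top=-J$ and $J^2=-I$. Regard $J$ as multiplication by $\mathrm i$ and take $e_j=e^{-2\pi\mathrm i(j-1)/3}$. ∎

Set

$$
\Psi(x)=\log\sum_j\pi_je^{\langle e_j,x\rangle},\qquad\psi=\nabla\Psi,\qquad D=\nabla^2\Psi,\qquad\bar e=\psi(0)=\sum_j\pi_je_j.
$$

Then $|\bar e|^2=\lambda$, the weights are affine functions of $\bar e$, and all derivatives of $\psi$ are bounded. Moreover $|\psi|\le1$, $D\succeq0$ and $\operatorname{tr}D=1-|\psi|^2$. Up to an additive constant,

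$$
L_n(\theta)=\frac1n\sum_{i=1}^n\Bigl[\tfrac12\|\theta\|^2-\Psi(B_i\theta)\Bigr].
$$

At a given $\theta$ we write $x_i=B_i\theta$, $v_i=\psi(x_i)$, $D_i=D(x_i)$ and $\mathbf D=\operatorname{diag}(D_i)$. Thus

$$
\nabla L_n=\theta-n^{-1/2}\mathbf B^\top v,\qquad H:=\nabla^2L_n=I-\mathbf B^\top\mathbf D\mathbf B\preceq I. \tag{3}
$$

The EM update is $n^{-1/2}\mathbf B^\top v$. As observed in [1], this is a unit gradient step, so

$$
L_n(\theta_{t+1})\le L_n(\theta_t)-\tfrac12\|\theta_{t+1}-\theta_t\|^2. \tag{4}
$$

The following lemma is proved in Appendix A.

**Lemma 2.** *If $\lambda>0$ and $n>2d$, the MLE is almost surely unique. Given $\gamma$, if $a$ is small enough, there are $r_0>0$ independent of $n$ and a permutation-invariant event $\mathcal E$, with exponentially small failure probability, on which*

$$
\|\mathbf B\|\le\sqrt m\,(1+2\sqrt\alpha),\qquad
\|\nabla L_n(\theta)\|\le r_0\ \Longrightarrow\ r_0\le\|\theta\|\le\gamma .
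$$

## 3 Population-Level Analysis

Both theorems reduce to the sign of one Gaussian integral over $\mathbb R^m$. For real $|\tau|\le\frac12$, the map $x\mapsto y=x-\tau\psi(x)$ is a diffeomorphism. Define

$$
f(y)=\psi(x),\qquad F(y)=\nabla f(y)=D(x)\bigl(I-\tau D(x)\bigr)^{-1}.
$$

For $y\sim\mathcal N(0,r^2I_m)$, let

$$
q=\mathbb E|f|^2,\qquad\mathcal S(r,\tau)=q-r^2\,\mathbb E\|F\|_F^2 .
$$

We call $(r,\tau)\in(0,\gamma]\times[-\frac12,\frac12]$ *stationary* if

$$
r^2=r^2\,\mathbb E\operatorname{tr}F+\tau q,\qquad\tau^2q=\alpha r^2. \tag{5}
$$

By Gaussian integration by parts, the first equation says that $\mathbb E\langle x,\psi(x)\rangle=r^2$ for $x=y+\tau f(y)$.

Put $b(r)=\frac43r^6$ if $k=2$, and $b(r)=\frac{m-1}{2m^2}r^4$ if $k\ge3$. With $r_*^2=2\sqrt{m\alpha}$, we have $b(r_*)=\lambda_k(\alpha)$.

**Lemma 3.** *If $0<r\le\gamma$ and $|\tau|\le C\sqrt\alpha$, then*

$$
q=(1+o_*(1))(\lambda+r^2/m),\qquad
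\mathcal S=(1+o_*(1))\lambda-(1+o_*(1))\,b(r).
$$

*In particular, if $\lambda\ge(1+\nu)\lambda_k(\alpha)$ and $r\le(1+o_*(1))r_*$, then $\mathcal S\ge\nu\lambda/4$.*

*Proof.* Let $g$ be standard Gaussian and let $f(rg)=\sum_pf_p(g)$ be the Hermite expansion. Then

$$
\mathcal S=|f_0|^2-[f]^2,\qquad[f]^2:=\sum_{p\ge2}(p-1)\,\mathbb E|f_p|^2 .
$$

The mean $f_0$ is smooth in $(\bar e,r,\tau)$. It vanishes at $\bar e=0$ by symmetry, and it equals $\bar e$ at $r=\tau=0$. Hence $|f_0|^2=(1+o_*(1))\lambda$. Also $f_1=r(\mathbb EF)g$, with $\mathbb EF=I/m+o_*(1)$.

The seminorm $[\cdot]$ vanishes on affine maps and is bounded by the $L^2$ norm of the gradient in $g$. We may therefore evaluate it by Taylor expansion at $y=0$.

Let $k\ge3$. At $\bar e=0$ and $\tau=0$, the quadratic term of $f$ is $\frac12T(y,y)$, where $T=\frac1k\sum_je_j^{\otimes3}$. We have

$$
\|T\|_F^2=\frac1{k^2}\sum_{j,l}\langle e_j,e_l\rangle^3=\frac{m-1}{m^2}.
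$$

Thus $[f]^2=(\frac12\|T\|_F^2+o_*(1))r^4$.

Let $k=2$. The quadratic coefficient is at most $C\sqrt\lambda$ in absolute value, because $f$ is odd when $\bar e=0$. The cubic coefficient is $-\frac13+o_*(1)$, from $\tanh$. Since $[g^3]^2=12$, we get $[f]^2=(\frac43+o_*(1))r^6+o_*(1)\lambda$.

These estimates give the formulas for both $\mathcal S$ and $q=\sum_p\mathbb E|f_p|^2$. ∎

**Lemma 4.** *Every stationary pair has $0<\tau\le C\sqrt\alpha$. It satisfies $\mathcal S<0$ under the assumptions of Theorem 1, and $\mathcal S>0$ under those of Theorem 2.*

*Proof.* Clearly $\tau\ne0$. If $\tau<0$, then $\operatorname{tr}F\le\operatorname{tr}D\le1$, contradicting (5). Next, $q\ge r^2\|\mathbb EF\|_F^2\ge r^2(1-q)^2/m$. So $q\ge cr^2$ and $\tau\le C\sqrt\alpha$.

Since $F=D+\tau DF$, equations (5) give

$$
\frac\alpha\tau=\frac{\tau q}{r^2}=1-\mathbb E\operatorname{tr}F=q-\Bigl(\frac1m+o_*(1)\Bigr)\tau .
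$$

In particular $q\ge c\sqrt\alpha$. With $w=r^2/(mq)$, the same equations give

$$
\tau=\sqrt{m\alpha w},\qquad r^2=\tau\,(1+w+o_*(1)).
$$

Lemma 3 shows $w\le1+o_*(1)$, so $r\le(1+o_*(1))r_*$. This settles the case of Theorem 2.

In the case of Theorem 1, $\lambda\le C\alpha=o_*(1)\,q$. Hence $w=1+o_*(1)$ and $b(r)=(1+o_*(1))\lambda_k(\alpha)$, which gives $\mathcal S<0$. ∎

## 4 Finite-Sample Analysis

The theorems follow from two statements about the likelihood, proved in Sections 5 and 6. Put $N=\lceil\epsilon^2n\rceil$. Let $L^-$ be $L_n$ with its first $N$ summands deleted, and let $\theta^-$ be its minimizer.

**Proposition 1.** *Under the assumptions of Theorem 1, for every sufficiently small fixed $\epsilon>0$,*

$$
\Pr\bigl[\|\hat\theta-\theta^-\|>\epsilon^{0.98}\bigr]\to1 .
$$

**Proposition 2.** *Under the assumptions of Theorem 2, there is $\mu>0$ such that for large $n$, with probability at least $1-e^{-\mu n}$, every $\theta$ with $\|\nabla L_n(\theta)\|\le\mu$ satisfies $H(\theta)\succeq\mu I$.*

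*Proof of Theorem 1.* Work on $\mathcal E$ and write $\Delta=\hat\theta-\theta^-$. The stationarity equations show that both minimizers have norm at most $C$. On that ball, $L_n-L^-$ is $C\epsilon$-Lipschitz. Thus $\|\nabla L_n(\theta^-)\|\le C\epsilon$, and Lemma 2 gives

$$
r_0\le\|\theta^-\|\le\gamma. \tag{6}
$$

Since $L^-(\theta^-)\le L^-(\hat\theta)$, we also have $L_n(\theta^-)-L_n(\hat\theta)\le C\epsilon\|\Delta\|$.

Start EM at $\theta_0=\theta^-$. By (4), Cauchy–Schwarz and Proposition 1,

$$
\|\theta_t-\theta_0\|^2\le Ct\epsilon\|\Delta\|\le Ct\epsilon^{1/50}\|\Delta\|^2 .
$$

For $t\le c\epsilon^{-1/50}$, this gives $\|\theta_t-\hat\theta\|\ge\|\Delta\|/2>\epsilon$, proving (i).

If (1) holds from this start, then $\theta_t\to\hat\theta$. Summing the step lengths with (4) gives

$$
\|\Delta\|\le\frac{\sqrt{C\epsilon\|\Delta\|}}{1-\sqrt\kappa}.
$$

This contradicts Proposition 1 when $\epsilon$ is small, proving (ii). ∎

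*Proof of Theorem 2.* Work on $\mathcal E$ and the event of Proposition 2, decreasing $\mu$ if necessary. Every gradient-flow trajectory enters $\{\|\nabla L_n\|\le\mu\}$, because $L_n$ is bounded below. From a point $\theta$ in this set, the gradient norm decays at rate at least $\mu$. The trajectory therefore converges to a nondegenerate minimum within distance $\|\nabla L_n(\theta)\|/\mu$. The basins of these minima are open and partition $\mathbb R^d$, so there is only one.

Outside this set, (3) gives $\|\theta-\hat\theta\|\le\|\nabla L_n(\theta)\|+C$. Hence $\|\theta-\hat\theta\|\le K\|\nabla L_n(\theta)\|$ everywhere, with $K=C/\mu$. Since $H\preceq I$, we obtain the PL inequality

$$
L_n(\theta)-L_n(\hat\theta)\le\tfrac12\|\theta-\hat\theta\|^2\le\tfrac12K^2\|\nabla L_n(\theta)\|^2 .
$$

Now (4) yields (1) with $\kappa=1-K^{-2}$. It also yields $\|\nabla L_n(\theta_t)\|^2\le2(L_n(\theta_t)-L_n(\hat\theta))$, and the distance bound follows. ∎

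## 5 Proof of the Instability of the MLE

We prove Proposition 1 by showing that a stable MLE produces a stationary pair with $\mathcal S\ge0$. Put $\delta=\epsilon^{0.98}$ and $s=\epsilon^{0.05}$. We work on $\mathcal E\cap\{\|\Delta\|\le\delta\}$ and discard events of probability $o(1)$. The derivation of (6) did not use Proposition 1, so (6) is available. Matrix errors are measured in operator norm.

The quantities $x_i,v_i,D_i,H$ are evaluated at $\hat\theta$. A subscript $N$ restricts to the first $N$ blocks, and $\operatorname{av}_N$ averages over $i\le N$. Both $H$ and $H_-=\nabla^2L^-(\theta^-)$ lie between $0$ and $I$. Define

$$
G=(H_-+sI)^{-1},\quad\hat G=(H+sI)^{-1},\quad V=G\mathbf B_N^\top,\quad
\tau=\tfrac1n\operatorname{tr}G,\quad\tau_2=\tfrac1n\operatorname{tr}G^2 .
$$

Then $\tau\ge\alpha/2$, $\tau/2\le\tau_2\le\tau/s$ and $\|V\|=O(1/s)$.

**Step 1. Concentration.** The matrix $\mathbf B_N$ is independent of the retained observations. Apply (2) and Bernstein's inequality for Gaussian quadratic forms, and take a union bound over a $\frac14$-net of size $9^{mN}$. The deviations are $O(s^{-2}(\sqrt{dN}+N)/n)$, so

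$$
\mathbf B_NV=\tau I+O(\epsilon^{0.9}),\qquad V^\top V=\tau_2I+O(\epsilon^{0.9}). \tag{7}
$$

For a set $S$ of retained indices and unit vectors $u,u'$, the variable $\langle u,\mathbf B_SVu'\rangle$ is conditionally centered Gaussian with variance $O(s^{-2}/n)$. A union bound over nets and over all $|S|\le C\delta n$ gives

$$
\|\mathbf B_SV\|=O\bigl(s^{-1}\sqrt{\delta\log(1/\delta)}\bigr)=O(\epsilon^{0.4}).
$$

The set $S=\{i>N:|B_i\Delta|>\sqrt\delta\}$ has at most $C\delta n$ elements. For retained indices outside it, $D(B_i\theta)$ varies by $O(\sqrt\delta)$ along the segment $[\theta^-,\hat\theta]$. Treating the two groups separately, we get

$$
\bigl(\nabla^2L^-(\theta)+sI\bigr)V=\mathbf B_N^\top+O(\epsilon^{0.4})\qquad\text{for all }\theta\in[\theta^-,\hat\theta]. \tag{8}
$$

**Step 2. Trace identities.** Let $\Lambda=I-\tau\mathbf D_N$. Since $H=\nabla^2L^-(\hat\theta)+\frac NnI-\mathbf B_N^\top\mathbf D_N\mathbf B_N$, equations (7) and (8) give

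$$
(H+sI)V=\mathbf B_N^\top\Lambda+O(\epsilon^{0.4}).
$$

Multiplying by $V^\top$ and using $H\succeq0$ gives $\tau\Lambda\succeq(s\tau_2-O(\epsilon^{0.35}))I$. Hence $\Lambda\succeq(s/3)I$. It follows that $\hat G\mathbf B_N^\top=V\Lambda^{-1}+O(\epsilon^{0.3})$, and so

$$
\mathbf B_N\hat G\mathbf B_N^\top=\tau\Lambda^{-1}+O(\epsilon^{0.3}),\qquad
\mathbf B_N\hat G^2\mathbf B_N^\top=\tau_2\Lambda^{-2}+O(\epsilon^{0.25}).
$$

For $p=1,2$, equation (3) gives the exact identity

$$
\frac1n\sum_{i=1}^n\operatorname{tr}\bigl(D_iB_i\hat G^pB_i^\top/n\bigr)=\frac{1+s}n\operatorname{tr}\hat G^p-\frac1n\operatorname{tr}\hat G^{p-1}.
$$

We have $\|H-H_-\|_1=O(N+\sum_i|B_i\Delta|)=O(n\delta)$. So $\hat G$ can be replaced by $G$ on the right, at cost $O(\delta/s^3)$.

The MLE is a symmetric function of the sample. Given the unordered sample, the first $N$ observations form a uniformly random subset. By Chebyshev's inequality, the average on the left can therefore be replaced by $\operatorname{av}_N$ at cost $o(1)$. We obtain

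$$
\begin{aligned}
\operatorname{av}_N\operatorname{tr}D_i(I-\tau D_i)^{-1}&=1-\alpha/\tau+O(s),\\
\operatorname{av}_N\operatorname{tr}D_i(I-\tau D_i)^{-2}&\le1+O(s).
\end{aligned} \tag{9}
$$

The same sampling argument, with $\langle\nabla L_n(\hat\theta),\hat\theta\rangle=0$, gives

$$
\operatorname{av}_N\langle x_i,v_i\rangle=\|\hat\theta\|^2+o(1),\qquad
\operatorname{av}_N|v_i|^2\le C(\lambda+\gamma^2). \tag{10}
$$

Because $\Lambda\succ0$, we have $D_i(I-\tau D_i)^{-2}\succeq D_i+2\tau D_i^2$. Thus (9) implies

$$
\frac{2\tau}m\operatorname{av}_N(1-|v_i|^2)^2\le\operatorname{av}_N|v_i|^2+O(s).
$$

By (10), this forces $\tau\le\frac12$.

**Step 3. The law of the projections.** Let $\bar H$ be the average of $\nabla^2L^-$ over the segment. Then

$$
\bar H\Delta=\nabla L^-(\hat\theta)=n^{-1/2}\mathbf B_N^\top v_N-\tfrac Nn\hat\theta .
$$

Multiply by $\sqrt nV^\top$ and use (7) and (8). Note that $\|sV\|^2\le s\tau+O(\epsilon)=O(s)$. With $y_i=B_i\theta^-$, we find

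$$
\bigl(\operatorname{av}_N|x_i-\tau\psi(x_i)-y_i|^2\bigr)^{1/2}=O(\sqrt s\,\delta/\epsilon)=O(\epsilon^{0.005}). \tag{11}
$$

The vectors $y_i/\|\theta^-\|$, $i\le N$, are independent standard Gaussians. Their empirical law converges in probability in the Wasserstein metric $W_2$.

**Step 4. Conclusion.** Suppose the proposition fails for a sequence $\epsilon_j\to0$. For each $j$, choose a large $n$ and a sample satisfying all the estimates above, with every $o(1)$ error at most $\epsilon_j$. By (6), along a subsequence $\|\theta^-\|\to r\in[r_0,\gamma]$ and $\tau$ converges in $[\alpha/2,1/2]$.

By (11), the empirical law of $x_1,\dots,x_N$ converges in $W_2$ to that of $y+\tau f(y)$. Equations (9) and (10) become

$$
\mathbb E\operatorname{tr}F=1-\frac\alpha\tau,\qquad
\mathbb E\operatorname{tr}(F+\tau F^2)\le1,\qquad
r^2=r^2\,\mathbb E\operatorname{tr}F+\tau q .
$$

Thus $(r,\tau)$ is stationary and $\mathbb E\|F\|_F^2\le\alpha/\tau^2=q/r^2$. This says $\mathcal S\ge0$, contradicting Lemma 4. ∎

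## 6 Proof of the Curvature Bound

We prove Proposition 2 using three lemmas, whose proofs are in Appendices B–D. We use the identification of Lemma 1. In determinants and traces, $\mathbb K$-linear maps are regarded as real matrices.

**Lemma 5.** *Let $\mathbf D$ be deterministic and block diagonal with $0\preceq\mathbf D\preceq I$, and let $\eta,\rho>0$. With probability at least $1-e^{-n^{3/2}}$,*

$$
\bigl|\det\bigl((1+\mathrm i\eta)I-\mathbf B^\top\mathbf D\mathbf B\bigr)\bigr|
\le e^{n\eta\rho+C_\eta n^{3/4}}\,\frac{d!}{(n\rho)^d}\,
\max_{\tau\in\mathbb C,\,|\tau|=\rho}e^{n\operatorname{Re}\tau}|\det(I-\tau\mathbf D)|,
$$

*where $C_\eta$ does not depend on $n$, $\mathbf D$ or $\rho$.*

For complex $|\tau|\le\frac12$, define

$$
w_{r,\tau}(x)=|\det(I-\tau D(x))|\exp\frac{2\operatorname{Re}\tau\,\langle x,\psi(x)\rangle-|\tau|^2|\psi(x)|^2}{2r^2}.
$$

Let $\mathcal A(r,\tau)$ be its mean under $\mathcal N(0,r^2I_m)$, and let $\Gamma_{r,\tau}$ be the law with density $w_{r,\tau}/\mathcal A(r,\tau)$ relative to this Gaussian.

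**Lemma 6.** *If $\tau$ is real, then $\mathcal A=1$ and $\Gamma_{r,\tau}$ is the law of $y+\tau f(y)$. Under the assumptions of Theorem 2, if $\tau$ is not real and*

$$
|\tau|^2\le C\alpha,\qquad|\tau|^2\lambda/r^2\le C\alpha,\qquad r\le(1+o_*(1))r_*,
$$

*then $\mathcal A<1$.*

Given $\theta\ne0$ and $x\in\mathbb K^n$, let $Q$ and $P$ be the orthogonal projections onto $(\mathbb K\theta)^\perp$ and $(\mathbb Kv)^\perp$. With $\mathbf B'$ a fresh copy of $\mathbf B$, put

$$
\mathbf B_0=\frac{x\theta^*}{\sqrt n\,\|\theta\|^2},\qquad Y=\mathbf D^{1/2}(\mathbf B_0+P\mathbf B'Q).
$$

**Lemma 7.** *Under the assumptions of Theorem 2, let $(r,\tau)$ be stationary. Let $\theta,x$ be deterministic sequences such that $\|\theta\|\to r$ and the empirical law of the $x_i$ tends to $\Gamma_{r,\tau}$ in $W_2$. Then for some $c_0>0$ and all large $n$, $\Pr[\|Y\|\ge1-c_0]\le e^{-c_0n}$.*

*Proof of Proposition 2.* Suppose it fails. Then along a subsequence there are $\mu_n\to0$ such that, with probability $e^{-o(n)}$, the event $\mathcal E$ holds and some point $\theta^\circ$ has

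$$
\|\nabla L_n(\theta^\circ)\|\le\mu_n,\qquad\lambda_{\min}(H(\theta^\circ))\le\mu_n .
$$

Let $\eta=\eta_n\to0$ so slowly that $\eta^4\ge\max(\mu_n,1/n)$ and $C_\eta n^{3/4}=o(n)$. Let $\phi_\eta$ be the density of $\mathcal N(0,\eta^6I_d/d)$, and define

$$
\mathcal T=\{\theta:\|\nabla L_n\|\le\eta,\ \lambda_{\min}(H)\le\eta\},\qquad
\mathcal I=\mathbf 1_{\mathcal E}\int_{\mathcal T}|\det(H+\mathrm i\eta I)|\,\phi_\eta(\nabla L_n)\,d\theta .
$$

**Step 1. One such point makes $\mathcal I$ large.** Draw $\zeta$ from $\phi_\eta$ and put $\xi=(H(\theta^\circ)^2+\eta^2I)^{-1/2}\zeta$. Its covariance is at most $\eta^4I/d$, so $\mathbb E_\zeta|B_i\xi|^4=O(\eta^8)$. Let $u$ be a unit bottom eigenvector of $H(\theta^\circ)$. By Markov's inequality, with probability at least $\frac12$ over $\zeta$,

$$
\|\zeta\|=O(\eta^3),\qquad\frac1n\sum_i|B_i\xi|^4=O(\eta^8),\qquad\frac1n\sum_i|B_i\xi|\,|B_iu|^2=O(\eta^2).
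$$

For such $\zeta$, Taylor's formula shows that $\theta=\theta^\circ+\xi$ satisfies

$$
\|\nabla L_n(\theta)\|\le\|\zeta\|+O(\eta^4),\quad
u^\top H(\theta)u\le O(\eta^2),\quad
\|H(\theta)-H(\theta^\circ)\|_1=O(n\eta^2).
$$

Thus $\theta\in\mathcal T$ and $\phi_\eta(\nabla L_n(\theta))\ge e^{-O(n\eta)}\phi_\eta(\zeta)$. On symmetric matrices, $\log|\det(\cdot+\mathrm i\eta I)|$ is $\eta^{-1}$-Lipschitz in trace norm. Changing variables from $\theta$ to $\zeta$ therefore gives $\mathcal I\ge\frac12e^{-O(n\eta)}$. Hence

$$
\mathbb E\mathcal I\ge e^{-o(n)}. \tag{12}
$$

**Step 2. Constraints on the projections.** Fix $\theta$ with $r=\|\theta\|\in[r_0,\gamma]$. On $\mathcal E\cap\{\theta\in\mathcal T\}$, the vector $x$ belongs to

$$
\mathcal C_r=\bigl\{x:\ \|x\|^2/n\le m(1+2\sqrt\alpha)^2r^2,\ \ |\langle x,v\rangle/n-r^2|\le\eta\bigr\}.
$$

For $x\in\mathcal C_r$, put $\hat q=\|v\|^2/n$ and $\rho^2=\alpha r^2/\hat q$. Cauchy–Schwarz gives $\hat q\ge(1-o_*(1))r^2/m$. Also $\sqrt\lambda\le\sqrt{\hat q}+Cr$, because $\psi$ is Lipschitz. Hence

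$$
\rho\le(1+o_*(1))\sqrt{m\alpha},\qquad\rho^2\lambda/r^2\le C\alpha. \tag{13}
$$

Let $\tau(x)$ be a measurably chosen maximizer in Lemma 5 for this $\rho$. If $\tau(x)$ is not real, differentiating along the circle gives

$$
1=\frac1n\sum_i\operatorname{tr}D_i|I-\tau(x)D_i|^{-2}\le1-\hat q+\Bigl(\frac2m+o_*(1)\Bigr)\rho .
$$

Here we used $\|D_i-I/m\|\le C(\sqrt\lambda+|x_i|)$. Together with (13) and the lower bound on $\hat q$, this shows

$$
\tau(x)\notin\mathbb R\ \Longrightarrow\ r\le(1+o_*(1))r_*. \tag{14}
$$

**Step 3. The first moment.** Given $x$, we can write $\mathbf B=\mathbf B_0+\mathbf B'Q$. Then

$$
Q\nabla L_n=-n^{-1/2}Q\mathbf B'^\top v\sim\mathcal N(0,\hat qQ/n),
$$

independently of $Y$. Therefore

$$
\mathbb E[\phi_\eta(\nabla L_n)\mid x,Y]\le e^{o(n)}(2\pi\hat q/n)^{-d/2}.
$$

Moreover $\|(I-P)\mathbf B'Q\|=\|Q\nabla L_n\|/\sqrt{\hat q}$. So $\theta\in\mathcal T$ implies $\|Y\|\ge1-\sqrt\eta$ for large $n$. Let $\beta(x)$ be the conditional probability of this last event. By invariance, it depends on $\theta$ only through $r$.

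The matrices $H$ and $H'=I-\mathbf B'^\top\mathbf D\mathbf B'$ have the same compression to the range of $Q$. Taking Schur complements shows that, on $\mathcal E$,

$$
|\det(H+\mathrm i\eta I)|\le(C/\eta^2)^m|\det(H'+\mathrm i\eta I)| .
$$

Apply Lemma 5 to $H'$. Its failure event contributes at most $e^{O(n\log n)-n^{3/2}}$ to $\mathbb E\mathcal I$, which is negligible by (12).

Now integrate in polar coordinates. By Stirling's formula and the choice of $\rho$,

$$
|S^{d-1}|\,r^{d-1}\Bigl(\frac{n}{2\pi\hat q}\Bigr)^{d/2}\frac{d!}{(n\rho)^d}
=e^{o(n)-d/2}=\exp\Bigl(o(n)-\frac{\rho^2\|v\|^2}{2r^2}\Bigr).
$$

On $\mathcal C_r$ we also have $n\operatorname{Re}\tau=\operatorname{Re}\tau\,\langle x,v\rangle/r^2+o(n)$. Thus (12) implies

$$
\sup_{r_0\le r\le\gamma}\ \mathbb E_{x\sim\mathcal N(0,r^2I)}\Bigl[\mathbf 1_{\mathcal C_r}(x)\,\beta(x)\prod_iw_{r,\tau(x)}(x_i)\Bigr]\ge e^{-o(n)} .
$$

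**Step 4. Conclusion.** Choose nearly maximizing radii $r_n$. Divide the range of $\tau(x)$ into $O(n^2)$ squares of side $1/n$. Let $\mathcal D_n\subset\mathcal C_{r_n}$ correspond to the square with the largest contribution. Along a subsequence, $r_n\to r$ and these squares converge to a point $\tau$.

Since $\|x\|^2=O(n)$ on $\mathcal D_n$, replacing $(r_n,\tau(x))$ by $(r,\tau)$ in the weights and the Gaussian density costs $e^{o(n)}$. So

$$
\mathcal A(r,\tau)^n\int_{\mathcal D_n}\beta\,d\Gamma_{r,\tau}^{\otimes n}\ge e^{-o(n)} .
$$

By (13), (14) and Lemma 6, $\tau$ must be real, and then $\mathcal A=1$.

Under $\Gamma_{r,\tau}^{\otimes n}$, the empirical law leaves any fixed $W_2$-neighborhood of $\Gamma_{r,\tau}$ with exponentially small probability. This follows from Sanov's theorem, with Cramér's bound for the second moment. Hence there are points $x^{(n)}\in\mathcal D_n$ whose empirical laws converge to $\Gamma_{r,\tau}$ and which satisfy $\beta(x^{(n)})\ge e^{-o(n)}$.

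Passing to the limit in $\langle x,v\rangle/n=r_n^2+o(1)$ and $|\tau(x)|^2\hat q=\alpha r_n^2$ shows that $(r,\tau)$ is stationary. This contradicts Lemma 7. ∎

## Appendix A. Proof of Lemma 2

**Uniqueness.** With $L_n$ normalized as in Section 2, $-\min_\theta L_n$ is a finite convex function of $(Z_1,\dots,Z_n)$. It is therefore differentiable almost everywhere. At a point of differentiability, all minimizers give the same gradient in the data. Two minimizers $\theta\ne\theta'$ would thus satisfy

$$
U(\psi(B_i\theta))\theta=U(\psi(B_i\theta'))\theta'\qquad\text{for all }i .
$$

Each equation is analytic in $(\theta,\theta',Z_i)$. It fails at $Z_i=0$, since $U(\bar e)$ is invertible. The solutions $(\theta,\theta',Z_1,\dots,Z_n)$ therefore form a countable union of manifolds of dimension at most $2d+n(d-1)<nd$. Their projection to the data has measure zero.

**Localization.** The norm $\|\mathbf B\|$ is at most $\sqrt{m/n}$ times the norm of the $n\times d$ data matrix. The standard Gaussian bound gives the first claim. Given that claim, $\nabla L_n$ is $C$-Lipschitz and $\|\nabla L_n(\theta)\|\ge\|\theta\|-C$.

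At the origin, $\|\nabla L_n(0)\|=\sqrt\lambda\,\|\frac1n\sum_iZ_i\|\ge\frac12\sqrt{\lambda\alpha}$, except with exponentially small probability. This handles small and large $\theta$.

For $\gamma\le r=\|\theta\|\le C+1$, integration by parts gives

$$
\mathbb E\langle\nabla L_n(\theta),\theta\rangle=r^2\,\mathbb E|\psi(B_1\theta)|^2\ge c_\gamma>0,
$$

uniformly over nearly uniform weights. The summands are sub-Gaussian, since $|\langle x,\psi(x)\rangle|\le|x|$. A deviation of $c_\gamma/4$ thus has probability at most $2e^{-c'_\gamma n}$. A net of size $C_\gamma^d$ extends the bound to the whole shell once $\alpha$ is small. ∎

## Appendix B. Proof of Lemma 5

Let $\Sigma=\mathbf B^\top\mathbf D\mathbf B$ and $\xi(z)=\operatorname{tr}\log(zI-\Sigma)$ for $\operatorname{Im}z>0$. Differentiation shows that $\xi(z)$ is $C\ell(z)$-Lipschitz in the underlying standard Gaussians, where $\ell(z)=\sup_{w\ge0}\sqrt w/|z-w|$. By Gaussian concentration, it suffices to bound $\mathbb E\operatorname{Re}\xi(1+\mathrm i\eta)$.

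**Step 1. Independent entries.** Replace the $B_i$, one at a time, by matrices with independent standard Gaussian entries. Let $G$ be the resolvent at $z=1+\mathrm i\eta$ with block $i$ omitted. That block contributes $\log|\det M|$, where

$$
M=I-D_i^{1/2}B_iGB_i^\top D_i^{1/2}/n .
$$

By (2), in either ensemble $M$ is within $C_\eta n^{-1/2}$ in $L^2$ of $I-(\operatorname{tr}G/n)D_i$. The Woodbury formula gives $\|M^{-1}\|\le1+\|B_i\|^2/(n\eta)$. Finally,

$$
\log|\det M|-\log|\det M'|\le m\|M'^{-1}\|\,\|M-M'\| .
$$

All the replacements together therefore change the expectation by at most $C_\eta\sqrt n$.

**Step 2. The expected determinant.** In the new ensemble we may diagonalize $\mathbf D$, with eigenvalues $\delta_l$. The rank-one determinant formula and Cauchy's formula give

$$
\chi(z):=\mathbb E\det(zI-\Sigma)=\prod_l\Bigl(1-\frac{\delta_l}n\partial_z\Bigr)z^d
=\frac{d!}{n^d}\oint_{|\tau|=\rho}\frac{e^{nz\tau}\det(I-\tau\mathbf D)}{\tau^{d+1}}\,\frac{d\tau}{2\pi\mathrm i}.
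$$

So $|\chi(1+\mathrm i\eta)|$ obeys the claimed bound.

**Step 3. Comparison.** The operators $1-t\partial_z$, with $t$ real, preserve real-rootedness. Hence

$$
h(z)=\log|\chi(z)|-\mathbb E\operatorname{Re}\xi(z)=\log\bigl|\mathbb Ee^{\xi(z)-\mathbb E\xi(z)}\bigr|
$$

is harmonic in the upper half-plane. Concentration gives $h\le C\ell^2$. Since $\ell(\mathrm iy)^2=1/(2y)$, it also gives $h(\mathrm iy_0)\ge-1$ for a large constant $y_0$. Apply Harnack's inequality on a relatively compact domain containing $\mathrm iy_0$ and $1+\mathrm i\eta$. This yields $h(1+\mathrm i\eta)\ge-C_\eta$, as required. ∎

## Appendix C. Proof of Lemma 6

Let $f,F$ correspond to $\operatorname{Re}\tau$, and put $\sigma=(\operatorname{Im}\tau)^2$. The substitution $y=x-(\operatorname{Re}\tau)\psi(x)$ gives

$$
\mathcal A=A(\sigma):=\mathbb E\Bigl[\det(I+\sigma F^2)^{1/2}\,e^{-\sigma|f|^2/(2r^2)}\Bigr].
$$

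At $\sigma=0$, the same substitution proves the claims for real $\tau$.

Now let $\sigma>0$ and $h^2=\lambda/r^2$. Lemma 3 gives $A'(0)=-\mathcal S/(2r^2)\le-\nu h^2/8$. Also $h^2\ge c\lambda_k(\alpha)/r_*^2\ge c\alpha$.

For the linear map $f(y)=y/m$, the function $A$ is identically $1$. For the actual map, with $y=rg$,

$$
\|F-I/m\|\le o_*(1)(1+|g|),\qquad|f/r-g/m|\le2h+o_*(1)(1+|g|^2).
$$

The second $\sigma$-derivative of the integrand is $e^{-\sigma u/2}$ times a quadratic polynomial in $u=|f|^2/r^2$, with coefficients smooth in $F$. Comparing it with the linear case gives

$$
\sup_{[0,1]}|A''|\le o_*(1)+C(h+h^4).
$$

By assumption $\sigma\le C\alpha$ and $\sigma h^2\le C\alpha$. Hence

$$
\sigma\sup|A''|\le o_*(1)\alpha+C\alpha(h+h^2)=o_*(1)h^2 .
$$

Taylor's formula now gives $A(\sigma)<1$. ∎

## Appendix D. Proof of Lemma 7

Write $Y=Y_0+Y_1$, where $Y_0=\mathbf D^{1/2}\mathbf B_0$ is the mean. Let $\Pi=\mathbf D^{1/2}P\mathbf D^{1/2}$.

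**Step 1. The directions in $\mathbb K\theta$.** We claim that

$$
\limsup_n\|Y_0^\top(I-\tau\Pi)^{-1}Y_0\|<1. \tag{15}
$$

Put $\mathbf F=\mathbf D(I-\tau\mathbf D)^{-1}$. If $\xi=\xi_1+\xi_2$ with $\xi_2\in\mathbb Kv$, completing two squares shows that for every $u$,

$$
2\langle\mathbf D^{1/2}\xi,u\rangle-\langle u,(I-\tau\Pi)u\rangle\le\langle\xi_1,\mathbf F\xi_1\rangle+\|\xi_2\|^2/\tau .
$$

For a unit $\omega\in\mathbb K$ and real $t$, take $\xi=\omega x$ and $\xi_2=(1+t)\tau\omega v$. The right side, divided by $n$, tends to

$$
\Theta(\omega,t)=\mathbb E\bigl\langle\omega(y-t\tau f),F\,\omega(y-t\tau f)\bigr\rangle+(1+t)^2\tau q .
$$

By compactness, it suffices to find for each $\omega$ some $t$ with $\Theta(\omega,t)<r^2$.

We first show that

$$
\Theta(\omega,0)-r^2=(\operatorname{Re}\omega)^2\,\mathbb E\bigl[(|y|^2-mr^2)\operatorname{tr}F\bigr]. \tag{16}
$$

For $m=1$ this follows from (5). For $m=2$, let $J$ be rotation by a right angle, and write $f=\nabla\varphi$, which is possible since $F$ is symmetric. Angular derivatives have mean zero. Applying this to $\langle Jy,f\rangle$ and to $\langle y,f\rangle-\varphi$ gives

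$$
\mathbb E\langle Jy,FJy\rangle=\mathbb E\langle y,f\rangle=r^2\,\mathbb E\operatorname{tr}F,\qquad\mathbb E\langle y,FJy\rangle=0 .
$$

Together with (5) and $\langle y,Fy\rangle+\langle Jy,FJy\rangle=|y|^2\operatorname{tr}F$, these identities prove (16).

The expectation in (16) is $r^4$ times the mean Laplacian of $\operatorname{tr}F$. At $\bar e=0$, $\tau=0$ and $y=0$, this Laplacian equals that of $1-|\psi|^2$, namely $-2/m$. The expectation is therefore negative, and $t=0$ works unless $\omega=\pm\mathrm i$.

In that case put $h=\langle Jy,f\rangle$. Then $\nabla h=FJy-Jf$ and $\operatorname{div}Jf=0$. Integration by parts gives

$$
\partial_t\Theta(\pm\mathrm i,0)=-2\tau\,\mathbb E\langle\nabla h,Jf\rangle=\frac{2\tau}{r^2}\,\mathbb Eh^2 .
$$

This is positive, since $\bar e\ne0$ implies $f(0)\ne0$. A small negative $t$ completes the proof of (15).

**Step 2. The remaining directions.** With $D=D(x)$ and $x\sim\Gamma_{r,\tau}$, consider

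$$
t\mapsto\alpha/t+\mathbb E\operatorname{tr}D(I-tD)^{-1}.
$$

By (5) it equals $1$ at $t=\tau$. Its derivative there is $-\mathcal S/r^2$, which is negative by Lemma 4. We can therefore choose $t>\tau$ arbitrarily close to $\tau$, then $\sigma\in(0,1)$, and then $z\in(\sigma,1)$ arbitrarily close to $1$, such that

$$
\frac\alpha{z-\sigma}<t,\qquad\mathbb E\operatorname{tr}D(zI-tD)^{-1}<\sigma. \tag{17}
$$

By (15) and $Y_0Q=0$, these choices can be made so that

$$
W^{-1}:=zI-\begin{pmatrix}t\Pi&Y_0\\Y_0^\top&\sigma Q\end{pmatrix}
$$

is positive definite, uniformly for large $n$.

**Step 3. The norm bound.** We use the following combination of Corollary 2.2 and Lemma 2.4 (Lehner's formula) in [18]. Let $X=X_0+X_1$ be a symmetric Gaussian matrix of order $p$ with mean $X_0$. Let $\mathsf v^2$ be the norm of the covariance matrix of its entries, and let $\mathsf s^2=\|\mathbb EX_1^2\|$. Then for every $u\ge0$, with probability at least $1-e^{-u^2}$,

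$$
\|X\|\le\max_\pm\inf_{W\succ0}\lambda_{\max}\bigl(W^{-1}\pm X_0+\mathbb EX_1WX_1\bigr)+C\sqrt{\mathsf{vs}}\,(\log p)^{3/4}+C\mathsf vu .
$$

Apply this to $X=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Here $\mathsf v=O(n^{-1/2})$ and $\mathsf s=O(1)$. The two signs are equivalent under conjugation by $\operatorname{diag}(I,-I)$.

The matrix $W$ from Step 2 differs from $\operatorname{diag}\bigl((zI-t\mathbf D)^{-1},(z-\sigma)^{-1}I\bigr)$ by a matrix of bounded rank and norm. By (2), the diagonal blocks of $\mathbb EX_1WX_1$ are

$$
\Bigl(\frac\alpha{z-\sigma}+o(1)\Bigr)\Pi
\qquad\text{and}\qquad
\bigl(\mathbb E\operatorname{tr}D(zI-tD)^{-1}+o(1)\bigr)Q .
$$

Its off-diagonal blocks have norm $O(1/n)$, again by (2), because those of $W$ have bounded rank and norm. By (17),

$$
W^{-1}+X_0+\mathbb EX_1WX_1\preceq(z+o(1))I .
$$

Since $z<1$, taking $u$ to be a small multiple of $\sqrt n$ proves the lemma. ∎
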